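\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{E}}
\newcommand{\Sa}{\mathcal{S}_\alpha}
\DeclareMathOperator{\tr}{tr}

\title[Euclidean Concentration for Sub-Weibull Tensors]{A Short Proof of Euclidean Concentration for Sub-Weibull Random Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Zhao's concentration inequality for Euclidean functions of a random tensor $x_1\otimes\cdots\otimes x_d$ whose factors $x_k\in\R^n$ have jointly independent, centered, unit-variance coordinates of bounded $\psi_\alpha$ norm. The proof rests on one binomial expansion and works for all $\alpha\in(0,2]$. The inequality involves an exceptional event, whose probability we bound by $2d\exp(-c\min(n^{\alpha/2},n/d))$. This is Zhao's bound when $d\le n^{1-\alpha/2}$, and we show that his bound does require a restriction on $d$.
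\end{abstract}

\maketitle

\section{Introduction}

The length of a linear image of a random vector with independent, light-tailed coordinates rarely strays far from its root mean square. Vershynin \cite{Ver} showed that this persists for \textbf{simple random tensors}
\[
X=x_1\otimes\cdots\otimes x_d ,
\]
where the factors $x_k\in\R^n$ have jointly independent, centered, unit-variance, sub-gaussian coordinates. If $f(z)=\|Az\|_{\mathcal H}$ and $L=\|A\|_{op}$, then $f(X)$ deviates from $\mu=(\E f(X)^2)^{1/2}$ on a scale of at most $L\sqrt{dn^{d-1}}$. The difficulty is to keep all constants independent of the degree $d$.

\subsection{Heavy tails}
Zhao \cite[Theorem 6.1]{Zhao} stated an extension to coordinates in the \textbf{sub-Weibull class} $\Sa$, $\alpha\in[1,2]$. Fix a constant $C_0>1$, write $|\cdot|$ for the Euclidean norm, and put
\begin{equation}\label{eq:defs}
\tau=\frac{t}{L\sqrt{dn^{d-1}}},\qquad
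\G=\bigcap_{k=1}^d\Big\{\prod_{j\ne k}|x_j|\le C_0n^{(d-1)/2}\Big\}.
\end{equation}
The theorem asserts that, for all $n$, $d$ and $t\ge0$,
\begin{equation}\label{eq:zhao}
\PP\big(|f(X)-\mu|\ge t\big)\le 2\exp\big(-c\min(\tau^2,\tau^\alpha)\big)+\PP(\G^c).
\end{equation}
It also quotes the estimate
\begin{equation}\label{eq:zhaoE}
\PP(\G^c)\le 2d\exp(-cn^{\alpha/2})
\end{equation}
from \cite[Proposition 4.2]{Zhao}. That proposition assumes $d\le d_0(n,\alpha)$ for an unspecified threshold $d_0$, a condition which the theorem does not repeat.

\subsection{New results}
Our main contribution is an elementary proof. Theorem~\ref{thm:main} gives \eqref{eq:zhao} for all $n$, $d$ and $t$, and gives \eqref{eq:zhaoE} with the explicit threshold $d_0=n^{1-\alpha/2}$. The remark after the theorem shows that \eqref{eq:zhaoE} is false without a threshold, and that the order of this one cannot be improved.

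At no extra cost, the argument covers every $\alpha\in(0,2]$. It also shows that the term $\PP(\G^c)$ can be omitted from \eqref{eq:zhao} when $t\le C_0^2Ln^{d/2}$.

\subsection{Related results}
The closest works are \cite{Ver} and \cite{Zhao}. For $\alpha=2$, the proof in \cite{Ver} combines a Hanson--Wright bound on moment generating functions, a maximal inequality obtained by a dyadic decomposition, and a martingale argument restricted to a good event. The argument in \cite{Zhao} passes through a sub-Weibull Hanson--Wright inequality, concentration of the norm, a maximal inequality, and a Nagaev-type martingale inequality based on truncation and Freedman's inequality. It is incomplete as written: for instance, the Freedman bound in the proof of its Theorem 5.3 always exceeds $2e^{-3/8}>1$. We use no statement from either paper.

Sambale \cite{Sam} proved the Hanson--Wright inequality for $\alpha\in(0,2]$ from the chaos estimates of \cite{AL,GSS}. He also obtained a tensor inequality for convex functions, centered at the mean, with an extra factor $(\log n)^{1/\alpha}$ in the scale. He noted that the lack of a moment generating function obstructs Vershynin's method for centering at $\mu$. The inequalities of \cite{BKW} (for $\alpha=2$) and \cite{DW} (for $\alpha\le1$) cover all $t$ without an exceptional event, but their constants depend on $d$.

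\subsection{Our approach}
We estimate a single even moment of $f(X)^2-\mu^2$, of order $p\approx\tau^\alpha$. This simplifies the problem in two ways.

First, the $p$-th moment of a martingale involves only the first $p$ moments of its increments. Up to that order, a sub-Weibull variable behaves like a sub-gaussian one with a larger scale. A binomial expansion (Lemma~\ref{lem:key}) therefore replaces truncation and the inequalities of Nagaev and Freedman. The same lemma yields all that we need about quadratic forms.

Second, the random Lipschitz constants of the increments need only be bounded in $L^p$, one at a time. They are dominated by products of independent norms, and the $L^p$ norm of such a product factorizes. No maximal inequality is needed, and the martingale is never restricted to an event.

Several ideas are borrowed. The martingale in Section~\ref{sec:mart}, with its quadratic increments and the pointwise bound on their operator norms, comes from \cite{Ver} and is also used in \cite{Zhao}. Lemma~\ref{lem:key} is a martingale variant of Lata{\l}a's method of bounding a moment of a sum by a product \cite{Lat}; related stepwise $L^p$ estimates appear in \cite{KS,Rio}. Sub-gaussian moment growth up to a fixed order is used for products of random matrices in \cite{AK,AKK}. Section~\ref{sec:quad} uses the standard decoupling by a random subset, as in \cite{RV}. Bounding a moment in terms of its own square root is a familiar device \cite{Rud,KMR}, which J.~Nelson's lecture notes use to prove the Hanson--Wright inequality for random signs.

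\subsection{Organization}
Section~\ref{sec:setting} contains the definitions and the basic lemma. We apply the lemma to quadratic forms in Section~\ref{sec:quad}, to the norms of the factors in Section~\ref{sec:geom}, and to $f(X)^2$ in Section~\ref{sec:mart}. The main theorem follows in Section~\ref{sec:main} by Markov's inequality.

\section{The Probabilistic Setting}\label{sec:setting}

Fix $\alpha\in(0,2]$, $K>0$ and $C_0>1$. The letters $C,c$ denote positive constants that depend only on these three numbers and may change from line to line. We write $\|Y\|_p=(\E|Y|^p)^{1/p}$.

\begin{definition}[Vectors and Tensors of Class $\Sa$]\label{def:class}
A random vector $\xi\in\R^n$ is of class $\Sa$ if its coordinates are independent and satisfy $\E\xi_i=0$, $\E\xi_i^2=1$ and $\|\xi_i\|_{\psi_\alpha}\le K$. The last condition means that $\E\exp((|\xi_i|/K)^\alpha)\le2$. A tensor $X=x_1\otimes\cdots\otimes x_d$ is of class $\Sa$ if its factors are independent vectors of class $\Sa$.
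\end{definition}

\begin{remark}
The inequality $y^r\le r^re^y$, with $y=(|\xi_i|/K)^\alpha$ and $r=q/\alpha$, gives $\E|\xi_i|^q\le2K^q(q/\alpha)^{q/\alpha}$. Hence there is $\kappa=\kappa(\alpha,K)$ such that
\begin{equation}\label{eq:mom}
\|\xi_i\|_q\le\kappa q^{1/\alpha},\qquad \|\xi_i^2-1\|_q\le\kappa q^{2/\alpha}\qquad(q\ge1).
\end{equation}
\end{remark}

\begin{definition}[Euclidean Functions]
A Euclidean function has the form $f(z)=\|Az\|_{\mathcal H}$, where $A$ maps $\R^{n^d}$ linearly into a Hilbert space $\mathcal H$. Its Lipschitz constant is $L=\|A\|_{op}$. We assume $L>0$.
\end{definition}

The following lemma is our only concentration tool. Its two cases are finite-moment analogues of the inequalities of Azuma and Bernstein.

\begin{lemma}[Moments of a Martingale]\label{lem:key}
Let $p\ge2$ be even, and let $(S_j,\F_j)_{j=0}^m$ be a real martingale with $S_0$ constant. Suppose that
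\[
\E\big[|S_j-S_{j-1}|^q\mid\F_{j-1}\big]\le(q^\theta B_j)^q\qquad(q=2,\dots,p),
\]
where $B_j\ge0$ is $\F_{j-1}$-measurable and $b_j:=\|B_j\|_p<\infty$. Let $s>0$ satisfy $s\ge|S_0|$, and assume that either
\[
\textup{(a)}\quad\theta=1/2,\qquad\text{or}\qquad
\textup{(b)}\quad\theta=2/\alpha\ \text{ and }\ s\ge2ep^{2/\alpha}\max_jb_j .
\]
Then, with $b=(b_1,\dots,b_m)$,
\[
\|S_m\|_p\le s\exp\big(Cp|b|^2/s^2\big).
\]
\end{lemma}

\begin{proof}
Put $M_j=\max(s,\|S_j\|_p)$. Fix $j\ge1$ and let $u=epb_j/s$. Expand $S_j^p$ in powers of $S_j-S_{j-1}$. The linear term has mean zero. Conditioning on $\F_{j-1}$, and then using H\"older's inequality and $\binom pq\le(ep/q)^q$, we get
\[
\E S_j^p\le\E S_{j-1}^p+\sum_{q=2}^p\binom pq q^{\theta q}\,\E\big[|S_{j-1}|^{p-q}B_j^q\big]
\le M_{j-1}^p\Big(1+\sum_{q=2}^p(uq^{\theta-1})^q\Big).
\]
Write the $q$-th term of the last sum as
\[
u^2\cdot q^{2\theta-2}2^{2-q}\cdot(2uq^{\theta-1})^{q-2}.
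\]
The middle factor is summable over $q\ge2$. In case (a), the last factor equals $(4u^2/q)^{(q-2)/2}$, which is at most $e^{2u^2}$ because $y\le e^y$. In case (b), it is at most $1$, since $\theta\ge1$ and $2up^{\theta-1}\le1$. In both cases,
\[
M_j^p\le M_{j-1}^p\big(1+Cu^2e^{2u^2}\big)\le M_{j-1}^p\,e^{(C+2)u^2}.
\]
Iterate from $M_0=s$ and take $p$-th roots.
\end{proof}

\begin{remark}
If $\theta=1/2$ and $S_0=0$, the choice $s=\sqrt p\,|b|$ gives
\begin{equation}\label{eq:azuma}
\|S_m\|_p\le C\sqrt p\,|b|,
\end{equation}
the case $b=0$ being trivial.
\end{remark}

\section{Moments of Quadratic Forms}\label{sec:quad}

We need to control only positive semidefinite forms, and only through their trace and operator norm. This is easier than the full Hanson--Wright inequality. Here and in Section~\ref{sec:mart} we use the following fact about numbers $D,R,T\in[0,\infty)$:
\begin{equation}\label{eq:absorb}
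D\le C\big(\sqrt{R(T+D)}+R\big)\quad\Longrightarrow\quad D\le C'\big(\sqrt{RT}+R\big).
\end{equation}
It holds with $C'=2C+C^2$, because $C\sqrt{RD}\le D/2+C^2R/2$.

\begin{lemma}\label{lem:quad}
Let $\xi\in\R^n$ be of class $\Sa$, let $Q$ be a symmetric positive semidefinite matrix, and let $q\ge2$. With $R=q^{2/\alpha}\|Q\|_{op}$,
\[
\|\xi^TQ\xi-\tr Q\|_q\le C\big(\sqrt{R\tr Q}+R\big).
\]
\end{lemma}

\begin{proof}
We may assume that $Q\neq0$ and, rounding up, that $q$ is even. We will use Lemma~\ref{lem:key} with $p=q$. Denote the left side by $D$, which is finite by \eqref{eq:mom}, and write
\[
\xi^TQ\xi-\tr Q=\sum_iQ_{ii}(\xi_i^2-1)+\sum_{i\ne j}Q_{ij}\xi_i\xi_j .
\]

To the first sum apply Lemma~\ref{lem:key}(b) with $B_i=\kappa Q_{ii}$ and $s=\sqrt{R\tr Q}+2e\kappa R$. Since $0\le Q_{ii}\le\|Q\|_{op}$, this $s$ is admissible, and $q|b|^2\le\kappa^2R\tr Q\le\kappa^2s^2$. So the first sum has $L^q$ norm at most $Cs$.

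For the second sum, note that \eqref{eq:mom} and \eqref{eq:azuma}, with $B_i=\kappa q^{1/\alpha-1/2}|v_i|$, give
\begin{equation}\label{eq:linear}
\|\langle\xi,v\rangle\|_q\le Cq^{1/\alpha}|v|\qquad(v\in\R^n).
\end{equation}
For $I\subseteq\{1,\dots,n\}$, let $\xi_I$ be $\xi$ with the coordinates outside $I$ set to zero. The second sum is four times the average of $\langle\xi_I,Q\xi_{I^c}\rangle$ over all $2^n$ sets $I$. For each $I$,
\[
\|\langle\xi_I,Q\xi_{I^c}\rangle\|_q
\le Cq^{1/\alpha}\big\||Q\xi_{I^c}|\big\|_q
\le Cq^{1/\alpha}\big\||Q\xi|\big\|_q
\le C\sqrt{R(\tr Q+D)}.
\]
The first step is \eqref{eq:linear}, applied conditionally on $\xi_{I^c}$. The second is Jensen's inequality, since $Q\xi_{I^c}=\E[Q\xi\mid\xi_{I^c}]$. The third uses $|Q\xi|^2\le\|Q\|_{op}\,\xi^TQ\xi$ and $\|\xi^TQ\xi\|_{q/2}\le\tr Q+D$.

Adding the bounds for the two sums gives $D\le C(\sqrt{R(\tr Q+D)}+R)$. Now use \eqref{eq:absorb}.
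\end{proof}

\section{Geometry of the Factors}\label{sec:geom}

From now on, $X=x_1\otimes\cdots\otimes x_d$ is of class $\Sa$. Its geometry enters through the single number
\[
N_p=\max_k\big\||x_k|^2\big\|_p\ \ge n .
\]
We will raise $N_p$ to the power $d-1$, so we need a bound whose leading constant is one.

\begin{lemma}[Norms of the Factors]\label{lem:norm}
If $p\ge2$ is even and $2e\kappa p^{2/\alpha}\le n$, then $N_p\le ne^{Cp/n}$.
\end{lemma}

\begin{proof}
Write $|x_k|^2=n+\sum_{i=1}^n(x_{k,i}^2-1)$, and apply Lemma~\ref{lem:key}(b) with $S_0=s=n$ and $B_i=\kappa$.
\end{proof}

\section{Martingale Analysis of the Squared Function}\label{sec:mart}

We now expose the factors in order. Lemma~\ref{lem:quad} bounds each increment, and \eqref{eq:azuma} adds the $d$ increments at the price of a factor $\sqrt d$.

\begin{proposition}[The Moment Bound]\label{prop:moment}
Let $f$ be a Euclidean function with Lipschitz constant $L$, and let $\mu^2=\E f(X)^2$. For every even $p\ge2$,
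\[
\|f(X)^2-\mu^2\|_p\le C(\sigma\mu+\sigma^2),\qquad\text{where}\quad\sigma^2=d\,p^{2/\alpha}L^2N_p^{d-1}.
\]
\end{proposition}

\begin{proof}
Denote the left side by $D$, which is finite by \eqref{eq:mom}. Let $\F_k$ be generated by $x_1,\dots,x_k$, and let $Z_k=\E[f(X)^2\mid\F_k]$. Define an $\F_{k-1}$-measurable, symmetric, positive semidefinite matrix $Q_k$ by
\[
v^TQ_kv=\E\big[f(x_1\otimes\cdots\otimes x_{k-1}\otimes v\otimes x_{k+1}\otimes\cdots\otimes x_d)^2\mid\F_{k-1}\big]\qquad(v\in\R^n).
\]
The factors are independent, $\E x_kx_k^T$ is the identity, and $f(z)\le L|z|$. Therefore
\[
Z_k=x_k^TQ_kx_k,\qquad Z_{k-1}=\tr Q_k,\qquad\|Q_k\|_{op}\le L^2n^{d-k}\prod_{j<k}|x_j|^2 .
\]
Put $R_k=p^{2/\alpha}\|Q_k\|_{op}$. Independence and Jensen's inequality give, respectively,
\begin{equation}\label{eq:two}
\|R_k\|_p\le p^{2/\alpha}L^2n^{d-k}N_p^{k-1}\le\frac{\sigma^2}d,
\qquad
\|Z_{k-1}\|_p\le\|Z_d\|_p\le\mu^2+D .
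\end{equation}

For $2\le q\le p$ we have $q^{2/\alpha}\|Q_k\|_{op}\le(q/p)R_k$. Thus Lemma~\ref{lem:quad}, applied conditionally on $\F_{k-1}$, yields
\[
\E\big[|Z_k-Z_{k-1}|^q\mid\F_{k-1}\big]\le(\sqrt q\,B_k)^q,
\qquad B_k=\frac C{\sqrt p}\Big(\sqrt{R_kZ_{k-1}}+R_k\Big).
\]
Apply \eqref{eq:azuma} to the martingale $Z_k-\mu^2$, and bound $\|B_k\|_p$ by the Cauchy--Schwarz inequality and \eqref{eq:two}:
\[
D\le C\sqrt{pd}\,\max_k\|B_k\|_p\le C\Big(\sqrt{\sigma^2(\mu^2+D)}+\sigma^2\Big).
\]
The claim follows from \eqref{eq:absorb}.
\end{proof}

\section{The Main Theorem}\label{sec:main}

It remains to choose $p$. We use the fact that $[y/2,y]$ contains a positive even integer whenever $y\ge2$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,2]$ and $n,d\ge1$. Let $X=x_1\otimes\cdots\otimes x_d$ be of class $\Sa$, as in Definition~\ref{def:class}. Let $f$ be a Euclidean function with Lipschitz constant $L$, let $\mu=(\E f(X)^2)^{1/2}$, and define $\tau$ and $\G$ by \eqref{eq:defs}. There is $c>0$, depending only on $\alpha$, $K$ and the fixed constant $C_0$, such that for all $t\ge0$,
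\begin{equation}\label{eq:main}
\PP\big(|f(X)-\mu|\ge t\big)\le2\exp(-c\tau^\alpha)+\PP(\G^c).
\end{equation}
The last term can be omitted if $d=1$ or $t\le C_0^2Ln^{d/2}$. Moreover,
\begin{equation}\label{eq:mainE}
\PP(\G^c)\le2d\exp\big(-c\min(n^{\alpha/2},n/d)\big).
\end{equation}
In particular, \eqref{eq:zhao} holds for all $n,d,t$, and \eqref{eq:zhaoE} holds for $d\le n^{1-\alpha/2}$.
\end{theorem}

\begin{proof}
Let $\varepsilon\in(0,1)$ be sufficiently small in terms of $\alpha$, $K$ and $C_0$. We take $c=\frac\varepsilon4\min(1,\log C_0)$.

First, suppose that $d=1$ or $t\le C_0^2Ln^{d/2}$. If $\varepsilon\tau^\alpha<2$, then $2\exp(-c\tau^\alpha)>1$ and there is nothing to prove. Otherwise choose an even $p\in[\varepsilon\tau^\alpha/2,\varepsilon\tau^\alpha]$, so that $p\le p^{2/\alpha}\le\varepsilon\tau^2$. We have
\[
N_p^{d-1}\le2n^{d-1}.
\]
This is trivial for $d=1$. For $d\ge2$ it follows from Lemma~\ref{lem:norm}, because then $\varepsilon\tau^2\le\varepsilon C_0^4n/d$. Hence $\sigma^2\le2\varepsilon t^2$ in Proposition~\ref{prop:moment}, and
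\[
\|f(X)^2-\mu^2\|_p\le C\sqrt\varepsilon\,t\max(t,\mu)\le e^{-1}t\max(t,\mu).
\]
If $|f(X)-\mu|\ge t$, then $f(X)+\mu\ge\max(t,\mu)$, and so $|f(X)^2-\mu^2|\ge t\max(t,\mu)$. By Markov's inequality, this has probability at most $e^{-p}\le\exp(-c\tau^\alpha)$.

Second, suppose that $d\ge2$ and $t>C_0^2Ln^{d/2}$. Multiplying the $d$ inequalities that define $\G$ shows that, on $\G$,
\[
|X|\le C_0^{d/(d-1)}n^{d/2}\le C_0^2n^{d/2}.
\]
Also $\mu\le L(\E|X|^2)^{1/2}=Ln^{d/2}$. So on $\G$ both $f(X)$ and $\mu$ lie in $[0,t)$, and the event in \eqref{eq:main} is contained in $\G^c$. This completes the proof of \eqref{eq:main}.

Finally, put $h=\min(n^{\alpha/2},n/d)$. If $\varepsilon h<2$, then \eqref{eq:mainE} is trivial. Otherwise choose an even $p\in[\varepsilon h/2,\varepsilon h]$. The union bound, Markov's inequality, independence and Lemma~\ref{lem:norm} give
\[
\PP(\G^c)\le d\Big(C_0^{-2}(N_p/n)^{d-1}\Big)^p\le d\big(C_0^{-2}e^{C\varepsilon}\big)^p\le d\,C_0^{-p}\le d\,e^{-ch}.\qedhere
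\]
\end{proof}

\begin{remark}[The threshold on the degree is necessary]
Let the factors be standard Gaussian vectors, which are of class $\Sa$ for a suitable $K$. For $m\le d$, let $Y=\prod_{j\le m}(|x_j|^2/n)$. For a positive integer $p$,
\[
\E Y^p=\prod_{i=0}^{p-1}(1+2i/n)^m .
\]
This is always at most $e^{mp^2/n}$, and it is at least $e^{mp^2/(4n)}$ when $2\le p\le n$.

Fix $T>1$, put $M=4\log(2T^2)$, and assume $M\le m\le n$. The integer $p=\lceil Mn/m\rceil$ satisfies $2\le p\le\min(n,2Mn/m)$, and $\E Y^p\ge(2T^2)^p\ge2T^{2p}$. The Paley--Zygmund inequality gives
\[
\PP(Y>T^2)\ge\PP\big(Y^p>\tfrac12\E Y^p\big)\ge\frac{(\E Y^p)^2}{4\,\E Y^{2p}}\ge e^{-16M^2n/m}.
\]
Take $m=d-1$ and $T=C_0$. It follows that, for any fixed $c>0$, the bound \eqref{eq:zhaoE} eventually fails along every sequence with $d\le n$ and $d/n^{1-\alpha/2}\to\infty$.

No other choice of $\G$ makes both \eqref{eq:zhao} and \eqref{eq:zhaoE} true for all $d$. Indeed, take $m=d=n$, $f(z)=|z|$ and $t=(T-1)n^{d/2}$ with $T\ge2$, so that $\tau=T-1$. Letting $n\to\infty$ in the two bounds would give $\exp(-256\log^2(2T^2))\le2\exp(-c(T-1)^\alpha)$, which is false for large $T$.
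\end{remark}

\section{Conclusion}

\subsection{Summary of contributions}
For tensors of class $\Sa$, $0<\alpha\le2$, inequality \eqref{eq:zhao} follows from one martingale moment lemma, applied first across the coordinates of a factor and then across the factors. The event $\G$ serves only to exclude deviations larger than $C_0^2Ln^{d/2}$. The same lemma shows that \eqref{eq:zhaoE} holds for $d\le n^{1-\alpha/2}$.

\subsection{Future directions}
We do not claim that the exponent $\tau^\alpha$ in \eqref{eq:main} is optimal when $\alpha<2$. For such $\alpha$ it is natural to expect a large deviation to come from a single factor. One may therefore ask whether an equally short argument gives the exponent $\min(\tau^2,d^{\alpha/2}\tau^\alpha)$ for $t\le Ln^{d/2}$.

\end{document}
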